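# Minimax Rates for Continuous Treatment Effects in Sparse Panel Data Models with Slow Movers

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-biased machine learning is used to estimate the average partial derivative (APD) in panels with additive fixed effects. Its error is usually taken to be $n^{-1/2}$ plus a product of two Lasso rates. We determine what is attainable under the overlap and smoothness conditions of Klosin and Vilgalys (2022). Consider two periods, sub-Gaussian errors, and a bounded regression that uses $s$ of $p$ dictionary terms and has two bounded derivatives in the treatment. Let the treatment have bounded Fisher information given its lag and the covariates. For $p\ge\max(n,s^3)$ and $s\log p\le n$, the minimax error, in the worst case over dictionaries, is $n^{-1/2}+(s\log p/n)^{2/3}$. The rate is the same whether the de-biasing term is unrestricted or is a single dictionary term. Root-$n$ estimation over this class is therefore possible exactly when $s\log p\lesssim n^{1/4}$. The lower bound comes from units whose treatment barely changes. We also find the exact rate when the de-biasing term is uniformly bounded, in which case its sparsity does help.

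## 1 Introduction

Panel data allow researchers to measure the effects of prices, pollution or heat while controlling for fixed differences between units. Klosin and Vilgalys (2022), henceforth KV, combine unrestricted additive fixed effects with a high-dimensional regression function. They difference the data, fit the regression by Lasso, and correct its bias by automatic de-biased machine learning (ADML). The correction uses a second Lasso to estimate the Riesz representer, or de-biasing term. If the two functions use $s$ and $s_\alpha$ of the $p$ dictionary terms, the usual Lasso rates suggest an error of order

$$n^{-1/2}+\sqrt{s\,s_\alpha}\,\frac{\log p}{n}. \tag{1}$$

For a regression coefficient one can do better than (1), because one sufficiently sparse function is enough. It is natural to ask how far the requirements of KV can be relaxed. The answer turns on two features of their overlap condition, which bounds the Fisher information of the treatment given its lag and the covariates. The condition holds on average, so it permits a small group of *slow movers*. It is also one-sided: it limits how the joint density varies with the current treatment, but not how it varies with the lagged treatment.

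We give three results. The first two concern two-period panels with sub-Gaussian errors and a bounded, exactly sparse regression with two bounded derivatives in the treatment. They assume $p\ge\max(n,s^3)$ and $s\log p\le n$, and they take the worst case over dictionaries.

First, under the overlap condition of KV the minimax rate is

$$n^{-1/2}+\Big(\frac{s\log p}{n}\Big)^{2/3}$$

for every $s_\alpha$ between $1$ and $p$. Sparsity of the de-biasing term can thus be dropped at no cost. On the other hand, no estimator is uniformly root-$n$ consistent once $s\log p\gg n^{1/4}$. This is so even for $s_\alpha=1$, where (1) would allow $s$ to be nearly of order $n$. In the least favorable design the outcome is linear in the treatment, and a regression on the treatment alone would be root-$n$ consistent if there were no fixed effects. With $q\ge2$ moments of the treatment score and at least $(q+1)/2$ derivatives, the exponent becomes $q/(q+1)$.

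Second, if the de-biasing term is also uniformly bounded, the minimax rate is

$$n^{-1/2}+\frac{s\log p}{n}+\Big(\frac{\min(s,s_\alpha)\log p}{n}\Big)^{3/4}.$$

A sparser de-biasing term now helps, but it never removes the requirement $s\log p\lesssim\sqrt n$.

Third, we apply one of the constructions to the primitive conditions of KV. We give a bounded, well-conditioned dictionary for which those conditions hold and no estimator achieves a prescribed polynomial rate, however slow. One term of this dictionary has a derivative that grows with $n$.

The closest lower bounds concern regression coefficients. Cai and Guo (2017) locate the root-$n$ boundary at $s\log p\asymp\sqrt n$. Bradic, Fan and Zhu (2022) show that a sparse representer can compensate for a dense regression. Bradic et al. (2019) show that enough approximate sparsity in either function suffices in the partially linear model. Our results show that these conclusions do not extend to the panel APD under the conditions above.

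Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) prove that product rates are optimal when the errors of the two learners are taken as given. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine this analysis for the partially linear model. We do not take those errors as given, and in two of our designs a one-term representer cannot be learned. Wu, Sun and Xiao (2026) give sufficient conditions for root-$n$ inference in panels with endogeneity. To our knowledge, the two rates above have not appeared in the literature.

Slow movers are familiar from Graham and Powell (2012), and weak overlap from Khan and Tamer (2010) and Dorn (2025). The central difficulty there is that the variance bound can be infinite. Here the oracle de-biased score has uniformly bounded variance, and the loss comes from confounding that cannot be detected.

Several of our tools are borrowed. The minimax linear weights follow Donoho (1994), Athey, Imbens and Wager (2018), and Hirshberg and Wager (2021). The selection of a representer uses an idea of Yatracos (1985). The mixture method follows Robins et al. (2009) and Cai and Guo (2017). Our main inequality is a truncated form of the weak reverse Poincaré inequality of Chernozhukov, Newey and Singh (2023). KV adapt that inequality to differences, and Chernozhukov et al. (2026) extend it to higher orders.

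Section 2 presents the model, the estimator and the theorems. Section 3 describes the least favorable designs, Section 4 gives the application, and Section 5 concludes. Proofs are in the appendices.

## 2 Estimation

### 2.1 Notation and Definitions

We observe $n$ independent and identically distributed units in periods $t=1,2$, and we suppress the unit index. Let $Z_t=(D_t,X_t)$, where $D_t\in\mathbb R$ is the treatment and $X_t$ contains the covariates. For a function $g(d,x)$, write $\dot g$ for its derivative in $d$, and let

$$\Delta g=g(Z_2)-g(Z_1),\qquad \partial g=\dot g(Z_2),\qquad \|g\|_{(r)}=\max_{0\le l\le r}\ \sup_{d,x}\Big|\frac{\partial^l g(d,x)}{\partial d^l}\Big|.$$

A *dictionary* $b$ is a known vector of at most $p$ measurable functions. Each is $r$ times continuously differentiable in $d$ and has finite norm $\|\cdot\|_{(r)}$. We impose no common bound on these norms and no eigenvalue condition.

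The population $L_2$ norm is $\|\cdot\|$. We split the units into three folds $I_1,I_2,I_3$ of size $\lfloor n/3\rfloor$. The average over fold $\ell$ is $\mathbb E_\ell$, and the corresponding norm is $\|\cdot\|_{I_\ell}$. Throughout,

$$s\ge2,\qquad p\ge\max(n,s^3),\qquad \lambda:=\sqrt{s\log p/n}\le1 .$$

### 2.2 Model

The model and the parameter are those of KV:

$$Y_t=a+\gamma_0(Z_t)+\varepsilon_t,\qquad E[\varepsilon_t\mid a,Z_1,Z_2]=0,\qquad \tau_0=E[\partial\gamma_0].$$

The fixed effect $a$ is unrestricted, and $X_t$ may contain time dummies. Differencing gives $\Delta Y=\Delta\gamma_0+\Delta\varepsilon$. Fix an integer $r\ge2$, a real number $q\ge2$, and a constant $B$.

**Assumption 1** (Sparse regression). The function $\gamma_0$ is a linear combination of at most $s$ dictionary terms, and $\|\gamma_0\|_{(r)}\le B$. Also, $E[e^{x\Delta\varepsilon}\mid Z_1,Z_2]\le e^{B^2x^2/2}$ for all real $x$.

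**Assumption 2** (Overlap). Given $(Z_1,X_2)$, the treatment $D_2$ has a density $f$ that is absolutely continuous on $\mathbb R$. Its score $S=-\dot f(D_2)/f(D_2)$ satisfies $E|S|^q\le B^q$.

**Assumption 3** (Sparse de-biasing term). There is a function $\alpha_0=\Delta b^\top\rho$, where $\rho$ has at most $s_\alpha$ nonzero entries, such that $E[\partial b]=E[\alpha_0\Delta b]$.

**Assumption 4** (Bounded de-biasing term). This function satisfies $\sup|\alpha_0|\le B$.

For $q=r=2$, the overlap and derivative bounds are a uniform version of the first sufficient condition in Assumption 5 of KV. When $s_\alpha=p$, Assumption 3 is no restriction. Integration by parts gives $E[\partial b]=E[S\Delta b]$, so the projection of $S$ on $\Delta b$ is a representer, and its norm is at most $B$.

### 2.3 Two-Stage Estimator

Let $\Gamma$ be a $1/n$-net, in the norm $\|\cdot\|_{(r)}$, of the regressions allowed by Assumption 1, chosen from among them. For each support these regressions form a ball in a normed space of dimension at most $s$. We can therefore take $|\Gamma|\le p^s(1+2Bn)^s$, so that $\log|\Gamma|\le Cs\log p$.

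1. **Locate the regression.** Let $\tilde\gamma$ minimize $\|\Delta Y-\Delta g\|_{I_1}$ over $g\in\Gamma$. For a large constant $C_0$, set
$$\Gamma_1=\{g\in\Gamma:\|\Delta g-\Delta\tilde\gamma\|_{I_1}\le C_0\lambda\},\qquad \mathcal H=\operatorname{conv}(\Gamma_1-\Gamma_1).$$

2. **Balance the remaining errors.** Given $\delta>0$, choose weights $\hat w\in\mathbb R^{I_2}$ to minimize
$$J(w)=\max_{h\in\mathcal H}\big|\mathbb E_2[\partial h-w\Delta h]\big|+\delta\|w\|_{I_2}.$$

The estimator is

$$\hat\tau=\mathbb E_2\big[\partial\tilde\gamma+\hat w(\Delta Y-\Delta\tilde\gamma)\big]. \tag{2}$$

It has the form of the ADML estimator, but the weights need not estimate $\alpha_0$. Here and below, ties are broken by a fixed measurable rule.

### 2.4 Minimax Rates

Constants $c$ and $C$ depend only on $(q,r,B)$. All $O_P$ statements are uniform over $s$, $s_\alpha$, $p$, dictionaries and admissible distributions. We call $\mathcal R_n$ the *minimax rate* if both of the following hold.

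- For every dictionary, some estimator satisfies $\hat\tau-\tau_0=O_P(\mathcal R_n)$.
- For all large $n$ and all admissible $(s,s_\alpha,p)$, there is a dictionary for which every estimator has $P(|\hat\tau-\tau_0|\ge c\mathcal R_n)\ge1/3$ under some admissible distribution.

Estimators may use the undifferenced data, the dictionary and all the parameters of the class. We take $B$ to exceed a constant that depends only on $(q,r)$.

**Theorem 2.1** (Rate under overlap). *Let $2\le q\le 2r-1$ and $1\le s_\alpha\le p$. Under Assumptions 1–3, the minimax rate is*

$$n^{-1/2}+\Big(\frac{s\log p}{n}\Big)^{q/(q+1)} .$$

*It is attained by (2) with $\delta=\lambda^{2q/(q+1)}$. For this choice, $\|\hat w\|_{I_2}=O_P(1)$ and*

$$\hat\tau-\tau_0=\mathbb E_2[\partial\gamma_0-\tau_0+\hat w\Delta\varepsilon]+O_P(\delta). \tag{3}$$

The root-$n$ boundary is $s\log p\asymp n^{(q-1)/(2q)}$. It equals $n^{1/4}$ when $q=2$, and more smoothness in the treatment does not move it.

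**Theorem 2.2** (Rate with a bounded de-biasing term). *Let $r=2$, $q\ge2$ and $1\le s_\alpha\le p$. Under Assumptions 1–4, the minimax rate is*

$$n^{-1/2}+\frac{s\log p}{n}+\Big(\frac{\min(s,s_\alpha)\log p}{n}\Big)^{3/4}.$$

In this class, root-$n$ estimation is possible exactly when $s\log p\lesssim n^{1/2}$ and $\min(s,s_\alpha)\log p\lesssim n^{1/3}$. When $s_\alpha<s$, the rate is attained by a second estimator, given in Appendix A.4.

## 3 Least Favorable Designs

Each design consists of two families of distributions, labeled $+$ and $-$. They have different values of $\tau_0$, and no test can tell them apart. Appendix B verifies the claims made in this section.

**Treatment density.** Let $f_0$ be the density of a sum of five independent variables. Four are uniform on $[-1/8,1/8]$. The fifth has density proportional to $\exp\{-1/(1-4x^2)\}$ on $(-1/2,1/2)$. Then $f_0$ is smooth, symmetric and supported on $[-1,1]$. Let $\nu$ be its variance.

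The score of $f_0$ has all moments, since it is a conditional expectation of the score of the fifth summand. Its characteristic function has zeros of order at least four at the nonzero multiples of $8\pi$. Hence

$$\int x^l\cos(\omega x+\vartheta)f_0(x)\,dx=0\qquad(l=0,1,2,3;\ \ \omega=8\pi,16\pi,\dots;\ \ \vartheta\in\mathbb R). \tag{4}$$

**Hidden covariates.** Each unit belongs to an observed group $G$, uniform on $\{1,\dots,k\}$, where $k\le s$. There are $m=\lfloor p/(2k)\rfloor$ candidate covariates. In group $i$ only candidate $j(i)$ matters. The unknown map $j$ indexes the members of each family.

**Outcomes.** Let $y\in\{-1,1\}$ have conditional mean $\Delta\gamma_0$ given $(Z_1,Z_2)$, and set

$$Y_2=-Y_1=y/2,\qquad a=-\{\gamma_0(Z_1)+\gamma_0(Z_2)\}/2 .$$

Then $\varepsilon_2=-\varepsilon_1=(y-\Delta\gamma_0)/2$, so the errors are bounded and strictly exogenous.

We specify the regressors by their density $F$ relative to a base law $P_*$, under which $y$ is an independent random sign. The density of one observation relative to $P_*$ is then

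$$L=F\,(1+y\Delta\gamma_0). \tag{5}$$

Below, $c_0>0$ is a sufficiently small constant.

**Example 1** (Slow movers). Take $k=s-1$ and

$$1/\sigma=\big\lceil(c_0\lambda^2)^{-1/(q+1)}\big\rceil,\qquad K=8\pi n/\sigma,\qquad \theta=8/(\sigma\nu).$$

Under $P_*$ the following are independent: $D_2\sim f_0$, $V\sim f_0$, the group $G$, random signs $\xi_1,\dots,\xi_m$, and an indicator $R$ with mean $\sigma^q$. Slow movers have $R=1$ and $D_1=D_2-\sigma V$. Other units have $D_1=D_2-V$. The covariates are $X_1=(R,G,0)$ and $X_2=(R,G,\xi)$, and we denote their last $m$ coordinates by $x_1,\dots,x_m$.

Let $\phi_+(d)=\cos Kd$ and $\phi_-(d)=\sin Kd$. The dictionary consists of $Rd$, $R\phi_+$, $R\phi_-$ and the terms $R1\{G=i\}x_l$. In the term $Rd$, the factor $d$ is smoothly cut off outside $[-2,2]$, an interval that contains all treatment values. The regressions are

$$\gamma_0=R\big(\sqrt\sigma\,x_{j(G)}\pm d\big).$$

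Set $F_\pm=1$ when $R=0$. When $R=1$, write $U=\xi_{j(G)}$ and set

$$F_\pm=1+\frac V4\{\phi_+(D_1)+\phi_-(D_1)\}\mp\sqrt\sigma\,U\Big\{V+\frac{V^2}2\phi_\mp(D_1)\Big\}-\frac{2\theta}{K^2}\dot\phi_\pm(D_2). \tag{6}$$

Then $\tau_0=\pm\sigma^q$, and the representer is the single term $\alpha_0=-\theta R\,\Delta\phi_\pm$.

The exponent has a simple explanation. There are about $n\sigma^q$ slow movers, so undetectable confounding can shift the covariance of their outcome changes with $V$ by about $s\log p/(n\sigma^q)$. Their treatment changes by only $\sigma V$. Even the sign of their treatment effect is therefore lost when $\sigma^{q+1}\asymp s\log p/n$.

The trigonometric terms serve only to make $\alpha_0$ sparse. They act like two instruments for the treatment change. One is valid, the other is correlated with $U$, and the data do not reveal which is which. If they are deleted, the dictionary is linear in the treatment and the same lower bound holds with $s_\alpha=s$.

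The fixed effects are essential in this example, because $E[D_2(Y_2-a)]=\nu\tau_0$. Without them, regressing the second-period outcome on $D_2$ alone would estimate $\tau_0$ at rate $n^{-1/2}$.

The next two examples share another base law. The treatments $D_1,D_2\sim f_0$, the group $G$, and random signs $\xi_{l,t},\tilde\xi_{l,t}$ are all independent, and $X_t=(G,\xi_t,\tilde\xi_t)$. For a frequency $\omega$, let

$$u_l=\xi_l\cos\omega d+\tilde\xi_l\sin\omega d,\qquad u=u_{j(G)},\qquad \eta^2=c_0k\log p/n .$$

The dictionary contains the terms $1\{G=i\}u_l$.

**Example 2** (Rough dependence on the lag). Take $k=s$, $\omega=8\pi$ and $K=8\pi n$, and add $\phi(d)=\cos Kd$ to the dictionary. Let $\gamma_0=\eta u$ and

$$F_\pm=1+2\eta\,\phi(D_1)u(Z_2)\pm\Delta\Big(\frac{\dot\phi}{K^2}-\frac{\eta\dot u}{2\omega^2}\Big). \tag{7}$$

Then $\alpha_0=\pm\Delta\phi/2$ and $\tau_0=\mp\eta^2/2$. The second term of (7) oscillates rapidly in $D_1$, which Assumption 2 permits.

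**Example 3** (Curvature). Take $k=\min(s,s_\alpha)$ and $\omega=8\pi\lceil\eta^{-1/2}\rceil$. In the $+$ family, let $\gamma_0=\eta u$ and $F=1+\eta\Delta\dot u/\omega$. Then $\alpha_0=\eta\omega\Delta u/2$ and $\tau_0=\eta^2\omega\ge\eta^{3/2}$. The $-$ family consists of $P_*$ alone, where $\gamma_0=\alpha_0=0$.

## 4 Application

The asymptotic normality theorem of KV assumes a rate condition on the product of the two learners' errors. Their appendix offers primitive conditions for it: a bounded dictionary, a sparse or $\ell_1$-bounded representer, restricted eigenvalues, and a regression rate. A variant of Example 2 meets these conditions.

**Proposition 4.1.** *Fix $\kappa\in(0,1/2)$. For all large $n$, there are a dictionary with at most $n^3$ terms and a finite family of panel models with the following properties.*

1. *Every dictionary term is bounded by $\sqrt2$, and $E[\Delta b\Delta b^\top]$ has eigenvalues in $[1/2,4]$.*
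2. *Assumption 2 holds. The outcomes, $\gamma_0$, and the first two derivatives of $\gamma_0$ in $d$ are bounded by a constant on the support of the data.*
3. *The representer $\alpha_0$ is one differenced dictionary term, with a coefficient of absolute value at most one.*
4. *The regression uses $\lceil n^{1-\kappa}\rceil$ terms, and $\|\Delta\gamma_0\|\le Cn^{-\kappa/2}\sqrt{\log n}$.*

*Every estimator satisfies $P(|\hat\tau-\tau_0|\ge n^{-\kappa})\ge1/3$ for some member of the family.*

By properties 1 and 3, the sparse regime of KV (their Assumption 8) holds with an arbitrarily large sparsity index. Their Assumption 10 then accepts any polynomial regression rate. By property 4, even the learner $\hat\gamma=0$ has such a rate. These conditions therefore do not guarantee uniform root-$n$ estimation by any method.

This does not contradict their theorem, whose rate condition is a hypothesis. What the list lacks is control of the sampling error in $E[\partial b]$, which Chernozhukov, Newey and Singh (2022) do assume. KV ask in a footnote that the basis functions have bounded derivatives. The proposition shows that a separate bound for each $n$ is not enough: one term with a growing derivative can defeat every estimator.

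## 5 Conclusion

Under a Fisher information bound on the treatment, the worst-case difficulty of estimating the APD depends on the sparsity of the regression and not on that of the de-biasing term. The root-$n$ boundary is $s\log p\asymp n^{1/4}$. Stronger overlap or a bounded de-biasing term moves this boundary, by amounts given in Theorems 2.1 and 2.2.

Our upper bounds assume exact sparsity and known class parameters, and the estimators search over supports. We do not claim that they are computationally practical or asymptotically efficient. Particular dictionaries can allow faster rates.

## Appendix A: Upper Bounds

### A.1 A Truncated Reverse Poincaré Inequality

Write $\psi_\zeta(x)=\min(1,x^2/\zeta^2)$. The next lemma bounds derivatives by Lipschitz functions of $\Delta h$. This will allow us to pass between sample and population norms on the convex set $\mathcal H$.

**Lemma A.1.** *Suppose Assumption 2 holds, $\|h\|_{(r)}\le2B$, and $0<\zeta\le1$. Then*

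$$\|\partial h\|^2\le C\{E\psi_\zeta(\Delta h)+\zeta^{2r-2}+\zeta^q\}, \tag{8}$$

$$|E\partial h|\le E\big[\min(|S|,\zeta^{-1})\,|\Delta h|\big]+C\{E\psi_\zeta(\Delta h)+\zeta^q\}. \tag{9}$$

*Proof.* Condition on $(Z_1,X_2)$ and let $H(d)=h(d,X_2)-h(Z_1)$. Almost surely $\dot f$ is integrable, so $f$ vanishes at infinity. Also, $\dot f=0$ almost everywhere on $\{f=0\}$.

For (8), partition the line into intervals $I$ of length $\zeta$. Call $I$ *good* if $\int_I|\dot f|\le(2\zeta)^{-1}\int_If$. On any other interval, Jensen's inequality gives $\int_If\le(2\zeta)^q\int_I|S|^qf$. Since $|\dot H|\le2B$, these intervals contribute at most $C\zeta^q$ to $\|\partial h\|^2$.

On a good interval, $\inf_If\ge(2\zeta)^{-1}\int_If$. If $|H|>\zeta$ throughout $I$, then $\dot H^2\le4B^2\psi_\zeta(H)$ there. Otherwise $|H|\le(1+2B)\zeta$ on $I$, so $H^2/\zeta^2\le C\psi_\zeta(H)$.

In the latter case, let $Q$ be a Taylor polynomial of $H$ of degree $r-1$ at a point of $I$. Then $|H-Q|\le C\zeta^r$ and $|\dot H-\dot Q|\le C\zeta^{r-1}$ on $I$. Rescaling and equivalence of norms on polynomials give $\sup_I\dot Q^2\le C\zeta^{-3}\int_IQ^2$. Hence

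$$\sup_I\dot H^2\le C\Big\{\zeta^{-1}\int_I\psi_\zeta(H)+\zeta^{2r-2}\Big\}.$$

In both cases, $\int_I\dot H^2f\le C\int_I\{\psi_\zeta(H)+\zeta^{2r-2}\}f$. Summing and taking expectations proves (8).

For (9), let $\chi$ clip its argument to $[-\zeta,\zeta]$. The function $\chi(H)$ is bounded and Lipschitz, with derivative $\dot H1\{|H|<\zeta\}$ almost everywhere. Integration by parts gives

$$E\partial h=E[S\chi(\Delta h)]+E[\partial h\,1\{|\Delta h|\ge\zeta\}].$$

The last term is at most $2B\,E\psi_\zeta(\Delta h)$ in absolute value. For the first, separating the cases $|S|\le\zeta^{-1}$ and $|S|>\zeta^{-1}$ gives

$$|S\chi(\Delta h)|\le\min(|S|,\zeta^{-1})|\Delta h|+(\zeta|S|)^q.\qquad\square$$

### A.2 The First Stage

Choose $\gamma_*\in\Gamma$ with $\|\gamma_*-\gamma_0\|_{(r)}\le1/n$. We use two standard bounds (Boucheron, Lugosi and Massart, 2013). In both, $nx^2\ge\log n$ and the index set has log-cardinality at most $Cnx^2$.

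**(M1)** If the functions $g$ satisfy $|g|\le C$ and $\|g\|\le\varsigma$, then $E\max_g|(\mathbb E_\ell-E)g|\le C(x\varsigma+x^2)$. This is Bernstein's maximal inequality. It also holds for Rademacher averages, and by linearity it extends to the convex hull.

**(M2)** Suppose the weight vectors $w$ depend only on regressors and on other folds. With probability at least $1-C/n$, all of them satisfy $|\mathbb E_\ell[w(\Delta Y-\Delta\gamma_*)]|\le Cx\|w\|_{I_\ell}$. This follows from the conditional sub-Gaussian bound, a union bound, and $|\Delta\gamma_*-\Delta\gamma_0|\le2/n$.

**Lemma A.2.** *Under Assumption 1, with probability at least $1-C/n$, we have $\gamma_*\in\Gamma_1$ and $\sup_{h\in\mathcal H}\|\Delta h\|\le C\lambda$.*

*Proof.* Let $h=\tilde\gamma-\gamma_*$. The definition of $\tilde\gamma$ and (M2), applied to $\{\Delta(g-\gamma_*):g\in\Gamma\}$, give

$$\|\Delta h\|_{I_1}^2\le2\mathbb E_1[\Delta h(\Delta Y-\Delta\gamma_*)]\le C\lambda\|\Delta h\|_{I_1}.$$

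Thus $\gamma_*\in\Gamma_1$ if $C_0$ is large. For any $h\in\Gamma-\Gamma$, the variable $(\Delta h)^2$ is bounded and has variance at most $C\|\Delta h\|^2$. Bernstein's inequality and a union bound give $\|\Delta h\|^2\le2\|\Delta h\|^2_{I_1}+C\lambda^2$ for all such $h$. This proves the bound on $\Gamma_1-\Gamma_1$, and convexity extends it to $\mathcal H$. $\square$

From now on we condition on the first fold and on this event. The set $\mathcal H$ is compact, convex and symmetric, and its members satisfy $\|h\|_{(r)}\le2B$.

Suppose $\Phi(z_1,z_2,\cdot)$ is $M$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality bound the expected supremum below by $CM$ times the Rademacher average of $\{\Delta h:h\in\mathcal H\}$. By (M1),

$$\sup_{h\in\mathcal H}|(\mathbb E_2-E)\Phi(Z_1,Z_2,\Delta h)|=O_P(M\lambda^2). \tag{10}$$

Let $\mathcal H_\delta=\{h\in\mathcal H:\|\Delta h\|_{I_2}\le\delta\}$. For any linear functional $\Lambda$,

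$$\min_w\Big\{\max_{h\in\mathcal H}|\Lambda(h)-\mathbb E_2[w\Delta h]|+\delta\|w\|_{I_2}\Big\}=\max_{h\in\mathcal H_\delta}\Lambda(h). \tag{11}$$

To see this, drop the absolute value by symmetry and exchange the two extrema by the minimax theorem. The infimum over $w$ is $\Lambda(h)$ on $\mathcal H_\delta$ and $-\infty$ elsewhere. The minimum on the left is attained because the objective is continuous and at least $\delta\|w\|_{I_2}$.

### A.3 Upper Bound in Theorem 2.1

Set $\zeta=\lambda^{2/(q+1)}$, so that $\delta=\zeta^q=\lambda^2/\zeta$. Since $2r-2\ge q-1$, inequality (8) and Lemma A.2 give

$$\sup_{h\in\mathcal H}\|\partial h\|^2\le C(\lambda^2/\zeta^2+\zeta^{2r-2}+\zeta^q)\le C\zeta^{q-1}.$$

By (M1),

$$\sup_{h\in\mathcal H}|(\mathbb E_2-E)\partial h|=O_P(\lambda\zeta^{(q-1)/2}+\lambda^2)=O_P(\delta). \tag{12}$$

Next let $\Phi(x)=\min(|S|,\zeta^{-1})|x|+\psi_\zeta(x)$, which is $3/\zeta$-Lipschitz. On $\mathcal H_\delta$,

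$$\mathbb E_2\Phi(\Delta h)\le\|S\|_{I_2}\,\delta+\delta^2/\zeta^2=O_P(\delta),$$

because $q\ge2$. By (10), replacing $\mathbb E_2$ with $E$ costs $O_P(\lambda^2/\zeta)=O_P(\delta)$. Inequality (9) then gives $\sup_{\mathcal H_\delta}|E\partial h|=O_P(\delta)$.

Together with (11) and (12), this shows that $J(\hat w)=O_P(\delta)$. In particular, $\|\hat w\|_{I_2}=O_P(1)$. With $h=\tilde\gamma-\gamma_*\in\mathcal H$,

$$\hat\tau=\mathbb E_2[\partial\gamma_*+\hat w(\Delta Y-\Delta\gamma_*)]+\mathbb E_2[\partial h-\hat w\Delta h].$$

The last term is at most $J(\hat w)$ in absolute value. Replacing $\gamma_*$ with $\gamma_0$ in the first term costs $O_P(1/n)$, and $1/n\le\delta$. This proves (3). The weights do not use the outcomes of the second fold, so the leading term of (3) is $O_P(n^{-1/2})$. $\square$

### A.4 Upper Bound in Theorem 2.2

Assumptions 3 and 4 and (M1) give

$$\sup_{h\in\mathcal H}|E\partial h-\mathbb E_2[\alpha_0\Delta h]|=O_P(\lambda^2). \tag{13}$$

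**The case $s_\alpha\ge s$.** Use (2) with $\delta=\lambda^{3/2}$. Inequality (8) with $\zeta=\lambda^{1/2}$ gives $\|\partial h\|^2\le C\lambda$ on $\mathcal H$. Hence $\sup_{\mathcal H}|(\mathbb E_2-E)\partial h|=O_P(\delta)$ by (M1). By (13), $\sup_{\mathcal H_\delta}|E\partial h|\le B\delta+O_P(\lambda^2)$. Thus $J(\hat w)=O_P(\delta)$, and the proof ends as in A.3.

**The case $s_\alpha<s$.** Set

$$\delta=\max\big\{\sqrt{s_\alpha\log p/n},\ \lambda^{4/3}\big\}.$$

We must attain the rate $n^{-1/2}+\delta^{3/2}$. Note that $\lambda^2\le\delta^{3/2}\le1$.

Let $\mathcal A$ be a $1/n$-net, in the supremum norm, of the functions $\Delta b^\top\rho$ that have at most $s_\alpha$ terms and are bounded by $B$. As before, $\log|\mathcal A|\le Cn\delta^2$. Let $\alpha_*\in\mathcal A$ be within $1/n$ of $\alpha_0$, so that (13) also holds for $\alpha_*$.

For each $v\in\mathcal A-\mathcal A$, apply (11) with $\Lambda(h)=\mathbb E_2[v\Delta h]$. This gives $h_v\in\mathcal H_\delta$ and weights $w_v$ such that

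$$N(v):=\mathbb E_2[v\Delta h_v]=\max_{h\in\mathcal H}|\mathbb E_2[(v-w_v)\Delta h]|+\delta\|w_v\|_{I_2}. \tag{14}$$

These objects depend only on the first fold and the regressors of the second. Define, with $0/0=0$,

$$M_1(\alpha)=\max_v\big|\mathbb E_3\partial h_v-\mathbb E_2[\alpha\Delta h_v]\big|,\qquad M_2(g)=\max_v\frac{|\mathbb E_2[w_v(\Delta Y-\Delta g)]|}{\|w_v\|_{I_2}}.$$

Let $\hat\alpha$ minimize $M_1$ over $\mathcal A$, and let $\hat\gamma$ minimize $M_2$ over $\Gamma_1$. The estimator is

$$\hat\tau=\mathbb E_3\partial\hat\gamma+\mathbb E_2[\hat\alpha(\Delta Y-\Delta\hat\gamma)].$$

*Step 1: the representer.* Apply (8) with $\zeta=\delta^{1/2}$ and (10) with $\Phi=\psi_\zeta$. This gives

$$\sup_{h\in\mathcal H_\delta}\|\partial h\|^2\le C(\delta^2/\zeta^2+\zeta^2)+O_P(\lambda^2/\zeta)=O_P(\delta).$$

Conditionally on the first two folds, (M1) yields $\max_v|(\mathbb E_3-E)\partial h_v|=O_P(\delta^{3/2})$. With (13), we obtain $M_1(\alpha_*)=O_P(\delta^{3/2})$. For $v_*=\alpha_*-\hat\alpha$, the triangle inequality gives

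$$N(v_*)\le M_1(\alpha_*)+M_1(\hat\alpha)\le2M_1(\alpha_*)=O_P(\delta^{3/2}).$$

*Step 2: the regression.* By (M2), with probability at least $1-C/n$ we have $M_2(\hat\gamma)\le M_2(\gamma_*)\le C\delta$. So $h=\hat\gamma-\gamma_*\in\mathcal H$ satisfies $|\mathbb E_2[w_v\Delta h]|\le C\delta\|w_v\|_{I_2}$ for every $v$. By (14),

$$|\mathbb E_2[v_*\Delta h]|\le CN(v_*)=O_P(\delta^{3/2}).$$

*Step 3: the error.* We have

$$\hat\tau-E\partial\gamma_*=(\mathbb E_3-E)\partial\hat\gamma+\mathbb E_2[\hat\alpha(\Delta Y-\Delta\gamma_*)]+\{E\partial h-\mathbb E_2[\alpha_*\Delta h]\}+\mathbb E_2[v_*\Delta h].$$

The first term is $O_P(n^{-1/2})$ because $\hat\gamma$ does not use the third fold. So is the second, because $\hat\alpha$ is bounded and does not use the outcomes of the second fold. The last two terms are $O_P(\delta^{3/2})$ by (13) and Step 2. Finally, $|E\partial\gamma_*-\tau_0|\le1/n$. $\square$

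## Appendix B: Lower Bounds

For small $c_0$ and large $n$, every example has $1/2\le F\le3/2$ and $|\Delta\gamma_0|\le1/2$. Hence $L\ge1/4$. Every dictionary has at most $km+3\le p$ terms.

### B.1 Indistinguishability

Write $L_{\pm,j}$ for the density (5). Let $\bar L_\pm$ be its average over the random signs in the covariates, with all other variables held fixed. This average does not depend on $j$.

**Lemma B.1.** *In any of Examples 1–3, suppose that*

$$|\bar L_+-\bar L_-|\le C/n,\qquad E_*(L_{\pm,j}-\bar L_\pm)^2\le A:=\frac{k\log p}{24n}.$$

*Then, for large $n$, every estimator errs by at least half the gap between the two values of $\tau_0$, with probability at least $1/3$, under some member of the two families.*

*Proof.* Fix a sign. Draw $j$ and $j'$ independently and uniformly, and let $N$ be the number of groups on which they agree. Then $N$ is binomial with parameters $k$ and $1/m$.

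Given all variables other than the covariate signs, $L_j$ and $L_{j'}$ are independent unless $j(G)=j'(G)$. By symmetry across groups,

$$E_*\frac{L_jL_{j'}}{\bar L}=1+E_*\frac{(L_j-\bar L)(L_{j'}-\bar L)}{\bar L}\le1+\frac{4AN}{k}. \tag{15}$$

Let $\Pi$ be the uniform mixture over $j$ of the $n$-sample laws, and let $\bar P$ have density $\bar L$. Since $k/m\le4k^2/p\le4p^{-1/3}$,

$$1+\chi^2(\Pi,\bar P^n)\le Ee^{4nAN/k}\le(1+p^{1/6}/m)^k\le\exp(4p^{-1/6})\to1 .$$

Also, $1+\chi^2(\bar P_+^n,\bar P_-^n)\le(1+C/n^2)^n\to1$. The total variation distance between $\Pi_+$ and $\Pi_-$ therefore tends to zero. So the test that chooses the value of $\tau_0$ nearer to $\hat\tau$ has error probabilities whose sum is at least $1-o(1)$. $\square$

### B.2 Example 1

Condition on $R=1$ and $G$. For integers $n_1$ and $n_2$,

$$n_1KD_1+n_2KD_2=(n_1+n_2)KD_2-n_1K\sigma V,$$

and both $K$ and $K\sigma$ are multiples of $8\pi$. Thus (4) gives the following rule. In the $P_*$-expectation of a trigonometric polynomial in $(KD_1,KD_2)$ times a polynomial in $V$ of degree at most three, the two angles may be treated as independent, uniform and independent of $V$. In particular, $F_\pm$ integrates to one given the covariates, and $\tau_0=\pm\sigma^q$.

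*The representer.* Apply this rule to (6). For $e\in\{+,-\}$ and every $l$,

$$E[\Delta\phi_\pm\,\Delta D]=-\frac{\sigma\nu}8,\qquad E[\Delta\phi_\pm\,\Delta\phi_e]=1\{e=\pm\},$$

$$E[\partial\phi_e]=-\theta1\{e=\pm\},\qquad E[\Delta\phi_\pm\,\xi_l]=0 .$$

The first three values come from the second, first and last terms of (6), respectively. The fourth is immediate for $l\ne j(G)$. For $l=j(G)$ it holds because $\phi_\pm(D_1)$ and $\phi_\mp(D_1)$ are orthogonal. Hence $\alpha_0=-\theta R\Delta\phi_\pm$ satisfies Assumption 3 with one term.

If the trigonometric terms are deleted from the dictionary, the representer is a multiple of $R(V-E[V\mid U,R=1])=R(V\pm\sqrt\sigma\nu U)$. This uses $k+1=s$ terms.

*Overlap and smoothness.* For a slow mover, the conditional density of $D_2$ at $d$ is proportional to $f_0(d)f_0(V)F_\pm$, with $V=(d-D_1)/\sigma$. With $D_1$ held fixed, the derivative of $F_\pm$ in $d$ is at most $C/\sigma$ in absolute value. Therefore

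$$|S|\le|\dot f_0/f_0|(D_2)+\sigma^{-1}\{|\dot f_0/f_0|(V)+C\}.$$

For other units the same bound holds with $1$ in place of $\sigma$. Since $F_\pm\le3/2$ and $P(R=1)=\sigma^q$, we get $E|S|^q\le C$, with a constant that depends only on $q$. The regression has $s$ terms, and its norm $\|\cdot\|_{(r)}$ is bounded by a constant that depends only on $r$.

*Indistinguishability.* The last term of (6) is at most $2\theta/K\le C/n$ in absolute value. On $R=1$ we have $\Delta\gamma_0=\sqrt\sigma U\pm\sigma V$. Averaging (5) over $U$ gives

$$\bar L_\pm=1+\frac V4\{\phi_+(D_1)+\phi_-(D_1)\}+\frac{y\sigma V^2}{4}\{\phi_+(D_1)-\phi_-(D_1)\}+O(1/n).$$

The displayed terms are the same for both signs, and $\bar L_\pm=1$ on $R=0$. Also $|L_{\pm,j}-\bar L_\pm|\le C\sqrt\sigma R$, so

$$E_*(L_{\pm,j}-\bar L_\pm)^2\le C\sigma^{q+1}\le Cc_0\lambda^2\le A .$$

Lemma B.1 gives the lower bound $\sigma^q\ge c\lambda^{2q/(q+1)}$.

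*The regression in levels.* Integrate (6) over $V$ with $D_2$ fixed. By (4), only its first and last terms remain. Using (4) once more gives $E[D_2(Y_2-a)]=E[D_2\gamma_0(Z_2)]=\pm\sigma^q\nu$, as claimed in Section 3.

### B.3 Examples 2 and 3

Condition on $G$, and let $\langle\cdot,\cdot\rangle$ be the inner product under the base law of $Z_t$. All functions of $d$ in these examples have period $1/4$ and mean zero, and $D_t$ is uniform modulo $1/4$. For $g$ in the span of the dictionary, integration by parts over one period gives

$$\langle\dot g,\dot u\rangle=\omega^2\langle g,u\rangle,\qquad\langle\dot g,\dot\phi\rangle=K^2\langle g,\phi\rangle .$$

A term of the form $\Delta(\cdot)$ in $F$ changes sign when the periods are exchanged. It therefore contributes nothing to the expectation of a product of two differences. Finally, for each fixed $d$, the averages of $u^2$ and $u\dot u$ over the covariate signs are $1$ and $0$.

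*Example 2.* Since $\langle\phi,\phi\rangle=1/2$ and $\langle\phi,u\rangle=0$, expanding (7) gives

$$E[\partial g]=\pm\langle g,\phi-\eta u/2\rangle,\qquad E[\Delta\phi\,\Delta g]=2\langle g,\phi\rangle-\eta\langle g,u\rangle . \tag{16}$$

Thus $\alpha_0=\pm\Delta\phi/2$ and $\tau_0=\mp\eta^2/2$. The derivative of $F_\pm$ in $D_2$ is bounded, so Assumptions 1–4 hold. Moreover,

$$\bar L_\pm=1+2y\eta^2\phi(D_1)\pm\Delta\dot\phi/K^2,\qquad|L_{\pm,j}-\bar L_\pm|\le C\eta .$$

The term $\Delta\dot\phi/K^2$ is $O(1/n)$. Lemma B.1 gives the lower bound $c\,s\log p/n$.

*Example 3.* In the $+$ family, $E[\partial g]=\eta\omega\langle g,u\rangle$ and $E[\Delta u\,\Delta g]=2\langle g,u\rangle$. This gives the stated $\alpha_0$ and $\tau_0$. Because $\eta\omega^2$ is bounded, so are $\|\gamma_0\|_{(2)}$, $\alpha_0$ and the derivative of $F$ in $D_2$. Assumptions 1–4 therefore hold with $r=2$. Here $\bar L_+=\bar L_-=1$ and $|L_{+,j}-1|\le C\eta$. Lemma B.1 gives the lower bound $c\{\min(s,s_\alpha)\log p/n\}^{3/4}$.

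### B.4 Completing the Theorems

For the parametric term, keep the base law of Example 2 and use the one-term dictionary $\phi=\cos8\pi d$. Let $F=1+\Delta\dot\phi/(8\pi)^2$ and $\gamma_0=\pm c_0n^{-1/2}\phi$. As in B.3, $\alpha_0=\Delta\phi/2$ and $\tau_0=\pm c_0n^{-1/2}/2$, and Assumptions 1–4 hold. The $\chi^2$ divergence between the two laws is at most $Cc_0^2/n$. For small $c_0$, the $n$-sample laws are within $1/3$ in total variation. This gives the lower bound $cn^{-1/2}$.

Taking the harder of this design and Example 1 completes Theorem 2.1. Taking the hardest of this design and Examples 2 and 3 completes Theorem 2.2. $\square$

### B.5 Proof of Proposition 4.1

Take $p=n^3$ and $k=\lceil n^{1-\kappa}\rceil$, and modify Example 2 as follows. Drop $G$, and give each unit independent signs $\xi_{il,t},\tilde\xi_{il,t}$ for $i\le k$ and $l\le m$. The dictionary consists of $\sqrt2\phi$ and the terms $\xi_{il}\cos\omega d+\tilde\xi_{il}\sin\omega d$. Set

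$$u=\Xi\cos\omega d+\tilde\Xi\sin\omega d,\qquad \Xi=k^{-1/2}\sum_i\xi_{i,j(i)},\qquad\tilde\Xi=k^{-1/2}\sum_i\tilde\xi_{i,j(i)} .$$

Condition the base law on $|\Xi|,|\tilde\Xi|\le1/(20\eta)$ in both periods, and then define the data by (5) and (7). The conditioning ensures $1/2\le F\le3/2$ and $|\Delta\gamma_0|\le1/2$. The excluded event has probability at most $8\exp\{-1/(800\eta^2)\}$. This is smaller than any power of $1/n$, because $\eta^2\asymp n^{-\kappa}\log n$.

Under the unconditioned base law, $E_*[\Delta b\Delta b^\top]=2I$. Conditioning changes this matrix by $o(1)$ in operator norm, so the bounds on $F$ give property 1. Properties 2 and 4 follow from the bounds on $\eta u$ and $F$ and from $\langle u,u\rangle\to1$. The identities (16) hold for any common law of the covariates. They give property 3 and $\tau_0=\mp\eta^2\langle u,u\rangle/2$, which does not depend on $j$.

For indistinguishability, consider auxiliary laws that use the unconditioned base law and replace each of $\Xi,\tilde\Xi$ by zero when it exceeds the threshold in absolute value. Their $n$-sample laws are within $o(1)$ of the original ones in total variation. The truncated sums are independent and symmetric, with a common variance $\varsigma^2\le1$. As in B.3,

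$$\bar L_\pm=1+2y\eta^2\varsigma^2\phi(D_1)+O(1/n),\qquad E_*(L_{\pm,j}-\bar L_\pm)^2\le C\eta^2\le A .$$

Given $(D_1,D_2,y)$, the densities $L_j$ and $L_{j'}$ are the same symmetric function of $k$ independent, identically distributed blocks of signs, and they share $N$ blocks. By Hoeffding (1948, Theorem 5.1), the covariance of two such variables is at most $N/k$ times their variance. So (15) holds, and the rest of the proof of Lemma B.1 applies. Half the gap is of order $n^{-\kappa}\log n$, which exceeds $n^{-\kappa}$ for large $n$. $\square$
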